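# A Short Convergence Proof for the Primal-Dual Augmented Lagrangian Proximal Method with Fixed Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We give a short, self-contained proof of De Marchi's global convergence theorem for the primal-dual augmented Lagrangian proximal method. As in the original argument, the inner stopping test uses a fixed step size and is met at every iteration. For smooth data and a proper closed nonsmooth term, every accumulation point of the primal iterates and multiplier updates is feasible and critical. The multiplier updates are bounded along a convergent primal subsequence if, at its limit, the constraint gradients are independent and the regular subgradients are locally bounded. The proof rests on one inequality and replaces six lemmas. Examples show that criticality can fail for vanishing step sizes, and that the necessary conditions accompanying the original theorem need a correction, which we supply.

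**Keywords:**
Augmented Lagrangian methods, proximal methods, composite optimization, global convergence, criticality.

## 1 Introduction

Switching times optimization with switching costs leads to programs with a smooth-plus-nonsmooth objective and smooth equality constraints. For these programs, De Marchi [4] combined the primal-dual augmented Lagrangian of Gill and Robinson [6, 9] with proximal inner solvers. The main result [4, Thm 2] asserts subsequential convergence to feasible critical points. Its proof, the only one we know of, passes through six lemmas, one of which identifies the dual variable of the subproblem with the multiplier update. We show that this identification is unnecessary. With a fixed step size, the inner stopping test yields a single inequality, which gives both criticality in the limit and, under the original qualification conditions, a bound on the multipliers. Feasibility is then read off the update formula.

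The ingredients are known, and our contribution is the reduction to them. Controlling multipliers through independent constraint gradients, and then deducing feasibility, goes back to Conn, Gould and Toint [3], and to [9] for primal-dual methods. The passage to the limit is the usual argument for closedness of the proximal mapping [10, Thm 1.25]. The closest recent work is by Kanzow and Krüger [7, Thms 3.4 and 3.7], whose division into a limit statement and a multiplier bound we share. They treat a primal method with a locally Lipschitz nonsmooth term and obtain limiting stationarity. Lower semicontinuous terms are covered in [5] through asymptotic stationarity, and growing safeguards for smooth programs in [2]. These works concern other algorithms and do not conclude proximal criticality. Our proof needs neither limiting subdifferentials nor convergence of function values.

## 2 Preliminaries and Notation

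The norm $\|\cdot\|$ is Euclidean, and the columns of $\nabla c(x)$ are the gradients of the components of $c$. Let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper and closed. We write $v\in\hat\partial g(z)$ if $g(z)$ is finite and $g(w)\ge g(z)+v^\top(w-z)+o(\|w-z\|)$. The limiting subdifferential $\partial g(z)$, used only outside the main proof, collects the limits of $v_j\in\hat\partial g(z_j)$ with $z_j\to z$ and $g(z_j)\to g(z)$.

For $\gamma>0$, let $\operatorname{prox}_{\gamma g}(u):=\arg\min_w\{2\gamma g(w)+\|w-u\|^2\}$, a closed set. Expanding the square shows that $z\in\operatorname{prox}_{\gamma g}(z+\gamma v)$ if and only if

$$g(w)\ \ge\ g(z)+v^\top(w-z)-\frac{\|w-z\|^2}{2\gamma}\qquad\text{for all } w\in\mathbb R^n. \tag{1}$$

Inequality (1) implies $v\in\hat\partial g(z)$, and it remains true when $\gamma$ is decreased; compare [11].

## 3 Constrained Composite Optimization

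Given $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, consider

$$\text{minimize}\quad f(x)+g(x)\qquad\text{subject to}\quad c(x)=0, \tag{P}$$

with Lagrangian $\mathcal L(x,y):=f(x)-y^\top c(x)$. A pair $(x^\star,y^\star)$ is *feasible* if $c(x^\star)=0$. It is *critical* if

$$x^\star\in\operatorname{prox}_{\gamma g}\big(x^\star-\gamma\nabla_x\mathcal L(x^\star,y^\star)\big) \tag{2}$$

for some $\gamma>0$. In [4], $\gamma$ must also lie below the reciprocal of a Lipschitz constant. This is no restriction, since $\gamma$ can be decreased in (1).

We keep the labels of [4] for the assumptions that we use:

- (A₁) $f$ and $c$ have Lipschitz continuous derivatives;
- (A₂) $g$ is proper and closed;
- (A₅) $\nabla c(x^\star)$ has full column rank;
- (A₆) the sets $\hat\partial g(x)$ are uniformly bounded for $x$ near $x^\star$.

The other hypotheses of [4] are that $f+g$ is bounded below (A₃), that a local solution exists (A₄), and that the primal iterates and a subsequence of the dual iterates are bounded (A₇, A₈).

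### 3.1 Necessary Conditions

According to [4, Thm 1], under (A₁)–(A₆) a local solution $x^\star$ has a multiplier $y^\star$ satisfying (2) and $-\nabla_x\mathcal L(x^\star,y^\star)\in\hat\partial g(x^\star)$. Both conclusions are false in this generality.

**Example 1.** Let $n=m=1$, $f(x)=x^2/2$, $g(x)=-|x|$ and $c(x)=x$. The only feasible point is $x^\star=0$, and (A₁)–(A₆) hold there. However, $\hat\partial g(0)=\emptyset$, so no multiplier satisfies either condition.

A related gap between optimality and criticality is noted in [8, Rem. 3.4]. The classical penalty argument [1], used in [4] and [5], does prove the following. Our convergence proof does not depend on it.

**Proposition 1.** *Let (A₁), (A₂) hold, and let $x^\star$ be a local solution of (P) with $g(x^\star)$ finite that satisfies (A₅), (A₆). Then some $y^\star$ satisfies*

$$-\nabla_x\mathcal L(x^\star,y^\star)\in\partial g(x^\star). \tag{3}$$

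*If $g$ is convex, both conclusions of [4, Thm 1] hold.*

*Proof.* Take a closed ball around $x^\star$ in which $x^\star$ is optimal. Let $x_j$ minimize $f+g+\frac j2\|c\|^2+\frac12\|\cdot-x^\star\|^2$ over this ball. The minimum is at most $(f+g)(x^\star)$, and $f+g$ is bounded below on the ball, so $c(x_j)\to0$. Any accumulation point $\bar x$ is therefore feasible and satisfies $(f+g)(\bar x)+\frac12\|\bar x-x^\star\|^2\le(f+g)(x^\star)$. Hence $x_j\to x^\star$, and the same bound with (A₂) gives $g(x_j)\to g(x^\star)$.

Put $\lambda_j:=-jc(x_j)$. For large $j$ the minimizer is interior, so $x^\star-x_j-\nabla_x\mathcal L(x_j,\lambda_j)\in\hat\partial g(x_j)$. Then (A₆) bounds $\nabla c(x_j)\lambda_j$, and (A₅) bounds $\lambda_j$. Any accumulation point of $\{\lambda_j\}$ satisfies (3). For convex $g$, limiting subgradients satisfy (1) for every $\gamma$. □

## 4 Primal-Dual Augmented Lagrangian Proximal Method

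### 4.1 Algorithm

Iteration $k$ of the method in [4] approximately minimizes $F_k(x,y)+g(x)$ over $x\in\mathbb R^n$ and $y\in B_k:=[-\beta_k,\beta_k]^m$, where

$$F_k(x,y):=f(x)+\frac{\|c(x)-\mu_ky_k^e\|^2+\|c(x)+\mu_k(y-y_k^e)\|^2}{2\mu_k}.$$

A point $(x_k,y_k)$, written $(\mathbf x_k^\star,\mathbf y_k^\star)$ in [4], is accepted if

$$\operatorname{dist}\big(x_k,\operatorname{prox}_{\gamma g}(x_k-\gamma\nabla_xF_k)\big)^2+\big\|y_k-\operatorname{proj}_{B_k}(y_k-\gamma\nabla_yF_k)\big\|^2\le\gamma^2\epsilon_k^2, \tag{4}$$

with gradients evaluated at $(x_k,y_k)$. The step size $\gamma>0$ does not depend on $k$, which is how it enters the proof of [4, Lemma 3]. Variable step sizes are treated in Section 4.3.

The parameters satisfy $\mu_0\in(0,1)$, $\beta_0>0$, $\eta_0,\epsilon_0\ge0$ and $\rho_y\in[0,1]$. The factors satisfy $\overline\alpha_\mu,\underline\alpha_\mu\in(0,1)$ and $\overline\alpha_\beta,\underline\alpha_\beta>1$, with $\overline\alpha_\mu\overline\alpha_\beta<1$ and $\underline\alpha_\mu\underline\alpha_\beta<1$. The four exponents below are positive. Further restrictions in [4] are not needed.

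**Algorithm 1** (`pdALX` [4]). Given $\hat y_{-1}$, repeat for $k=0,1,\dots$:

1. Set $y_k^e:=\operatorname{proj}_{B_k}(\hat y_{k-1})$ and find $(x_k,y_k)$ satisfying (4).
2. Set $\hat y_k:=2y_k^e-2c(x_k)/\mu_k-y_k$.
3. *Success*, if $\|c(x_k)\|\le\eta_k$. Set $(\mu_{k+1},\beta_{k+1}):=(\overline\alpha_\mu\mu_k,\overline\alpha_\beta\beta_k)$ if $\|y_k\|_\infty\ge\rho_y\beta_k$, and $(\mu_k,\beta_k)$ otherwise. Set $\eta_{k+1}:=\eta_k\mu_{k+1}^{\overline\alpha_\eta}$ and $\epsilon_{k+1}:=\epsilon_k\mu_{k+1}^{\overline\alpha_\epsilon}$.
4. *Failure*, if $\|c(x_k)\|>\eta_k$. Set $(\mu_{k+1},\beta_{k+1}):=(\underline\alpha_\mu\mu_k,\underline\alpha_\beta\beta_k)$, $\eta_{k+1}:=\eta_0\mu_{k+1}^{\underline\alpha_\eta}$ and $\epsilon_{k+1}:=\epsilon_0\mu_{k+1}^{\underline\alpha_\epsilon}$.

With zero final tolerances, as in [4, Thm 2], the method stops only at a feasible critical pair. We therefore consider infinite runs. Like [4], we presuppose that Step 1 can be carried out, which for nonconvex $g$ is a real requirement.

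### 4.2 Convergence analysis

**Theorem 1** (Global subsequential convergence). *Let (A₁), (A₂) hold. Consider an infinite run of Algorithm 1 with fixed $\gamma>0$, and let $x_k\to x^\star$ along an infinite index set $K$.*

*(i) If $\hat y_k\to y^\star$ along $K$, then $(x^\star,y^\star)$ is feasible and critical.*

*(ii) If (A₅), (A₆) hold at $x^\star$, then $\{\hat y_k\}_{k\in K}$ is bounded. Thus it has accumulation points, and by (i) each forms a feasible critical pair with $x^\star$.*

*Proof.* *The parameters.* We claim that

$$\epsilon_k\to0,\qquad\text{and}\qquad c(x_k)\to0\ \text{ or }\ \mu_k\beta_k\to0. \tag{5}$$

No iteration increases $\mu_k$ or $\mu_k\beta_k$. If there are finitely many failures, then $\epsilon_k$ and $\eta_k$ eventually decay at least geometrically, with $\|c(x_k)\|\le\eta_k$. Otherwise $\mu_k$ and $\mu_k\beta_k$ tend to zero, because each failure shrinks them by fixed factors. In that case $\epsilon_k$ is reset to values tending to zero and does not increase between resets. This proves (5).

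*The inequality.* Differentiation gives $\nabla_xF_k(x_k,y_k)=\nabla_x\mathcal L(x_k,\hat y_k)$. So (4) provides a point $z_k\in\operatorname{prox}_{\gamma g}(x_k-\gamma\nabla_x\mathcal L(x_k,\hat y_k))$ with $\|x_k-z_k\|\le\gamma\epsilon_k$. In particular, $z_k\to x^\star$ along $K$. With

$$v_k:=(x_k-z_k)/\gamma-\nabla f(x_k)+\nabla c(x_k)\hat y_k,$$

we have $z_k\in\operatorname{prox}_{\gamma g}(z_k+\gamma v_k)$, and (1) reads

$$g(w)\ \ge\ g(z_k)+v_k^\top(w-z_k)-\frac{\|w-z_k\|^2}{2\gamma}\qquad\text{for all }w. \tag{6}$$

*Part (i).* Along $K$, $v_k\to v^\star:=-\nabla_x\mathcal L(x^\star,y^\star)$, and $\liminf g(z_k)\ge g(x^\star)$ by (A₂). Hence (6) yields (1) for $(x^\star,v^\star)$, which is (2).

For feasibility, note that $y_k^e\in B_k$ and that, by (4), $y_k$ lies within $\gamma\epsilon_k$ of $B_k$. Step 2 then gives

$$2\|c(x_k)\|_\infty=\mu_k\|2y_k^e-y_k-\hat y_k\|_\infty\le\mu_k\big(3\beta_k+\gamma\epsilon_k+\|\hat y_k\|_\infty\big).$$

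If $\mu_k\beta_k\to0$, the right side vanishes along $K$, since $\beta_k\ge\beta_0>0$. Both alternatives in (5) thus give $c(x^\star)=0$.

*Part (ii).* By (6), $v_k\in\hat\partial g(z_k)$. So (A₆) bounds $v_k$, and hence $\nabla c(x_k)\hat y_k$, along $K$. By (A₅), the least singular value of $\nabla c(x_k)$ has a positive limit along $K$. Therefore $\{\hat y_k\}_{k\in K}$ is bounded. □

**Note 1.** In [4, Thm 2], $y^\star$ is defined as $\lim_{k\in K}\hat y_k$, so that theorem is part (i), here without (A₃)–(A₈). The existence of this limit is taken for granted there. Part (ii) secures it after thinning $K$, and Example 3 shows that thinning may be necessary. Assumption (A₇) serves only to ensure that some $x^\star$ exists.

**Note 2.** The proof in [4] relies on the eventual equality $\hat y_k=y_k$ [4, Lemma 2]. Since $\hat y_k-y_k=-2\nabla_yF_k(x_k,y_k)/\mu_k$, this equality requires exact dual stationarity, which (4) does not enforce. The proof above uses only the size of $y_k$. It therefore covers inexact solves and never asks whether the dual bounds are active.

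### 4.3 Two variants

The same argument handles step sizes chosen anew at each iteration. For the asymptotics of such residuals in the unconstrained case, see [8].

**Proposition 2.** *In the setting of Theorem 1, replace $\gamma$ in (4) by $\gamma_k\in(0,\gamma]$. The boundedness in (ii) and the feasibility in (i) persist. In (i), the pair is critical if $\limsup_{k\in K}\gamma_k>0$. For arbitrary $\gamma_k$, it satisfies (3) if $g(x^\star)$ is finite and (A₆) holds at $x^\star$.*

*Proof.* Define $z_k$ and $v_k$ using $\gamma_k$. Only the passage to the limit in (6) needs a lower bound on the step size. If $\gamma_k\ge\gamma'>0$ on an infinite subset of $K$, then (6) holds there with $\gamma'$, and (2) follows.

For the last claim we use [10, Thm 9.13]: a closed function is Lipschitz near any point where it is finite and its regular subdifferential is locally bounded. Thus $g(z_k)\to g(x^\star)$ along $K$, and $v_k\in\hat\partial g(z_k)$ gives (3). □

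The switching cost $\|\cdot\|_0$ of [4] violates (A₆) at zero. Because (6) holds for all $w$, the standard normalization argument removes that assumption when $\gamma$ is fixed.

**Proposition 3.** *In Theorem 1(ii), (A₅) and (A₆) can be replaced by the condition that only $u=0$ satisfies*

$$(\nabla c(x^\star)u)^\top(w-x^\star)\le0\qquad\text{whenever } g(w)<\infty. \tag{7}$$

*In particular, (A₅) alone suffices if $g$ is finite-valued.*

*Proof.* Suppose that $\|\hat y_k\|\to\infty$ and $\hat y_k/\|\hat y_k\|\to u$ along a subsequence of $K$. By (A₂), $g(z_k)$ is bounded below along it. Dividing (6) by $\|\hat y_k\|$ and passing to the limit gives (7) with $\|u\|=1$, a contradiction. For finite-valued $g$, (7) means $\nabla c(x^\star)u=0$. □

## 5 Limitations

The following runs satisfy (A₁)–(A₈) and pass (4) with zero residual. Neither terminates, because $c(x_k)\ne0$ throughout.

**Example 2** (vanishing step sizes). Take the problem of Example 1 with $\beta_0\ge1$ and $\hat y_{-1}=0$. Put $x_{-1}:=1$ and

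$$x_k:=\frac{\mu_k}{1+\mu_k}\,x_{k-1},\qquad y_k:=x_k-1.$$

By induction, $y_k^e=x_{k-1}-1$, $\nabla_yF_k=0$, $\hat y_k=y_k\in B_k$ and $\nabla_xF_k=1$. For $u>0$ we have $\operatorname{prox}_{\gamma g}(u)=\{u+\gamma\}$, so (4) holds with any $\gamma_k\in(0,x_k)$. The pairs $(x_k,\hat y_k)$ converge to $(0,-1)$, which satisfies (3) but is not critical. Hence [4, Thm 2] would be false if its step size were allowed to tend to zero.

**Example 3** (oscillating multipliers). Write $x=(s,t)$ and let

$$f=\tfrac12(s+t)^2,\qquad g=|s|+4\operatorname{dist}(t,\{-3,0,3\}),\qquad c=s.$$

Choose $\gamma=1/8$, $\mu_0\le1/10$, $\beta_0\ge2$ and $\hat y_{-1}=0$. Let $t_k$ cycle through $3,0,-3,0$, let $p_k$ be the projection of $y_k^e$ onto $[t_k-1,t_k+1]$, and put

$$y_k:=\frac{p_k+\mu_ky_k^e}{1+\mu_k},\qquad s_k:=\mu_k(y_k^e-y_k).$$

Then $\nabla_yF_k=0$ and $\hat y_k=y_k$. By induction, $y_k\in(1,2)$ for $k\equiv0,1$ and $y_k\in(-2,-1)$ for $k\equiv2,3 \pmod 4$. It follows that $0<|s_k|\le4\mu_k$ and $p_k-t_k=\operatorname{sign}s_k$. Consequently,

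$$-\nabla_xF_k=(\operatorname{sign}s_k,\,-s_k-t_k),\qquad |s_k+t_k|\le4.$$

We check (1) at $x_k$ for this vector, one coordinate at a time. In $s$ it holds by convexity. In $t$ it follows from the distance term when $|t-t_k|\le1$, and from the quadratic term otherwise. So (4) holds.

By (5), $s_k\to0$. Along the odd indices, $x_k$ therefore converges to the global solution $(0,0)$, while $\hat y_k$ alternates between $(1,2)$ and $(-2,-1)$.

## 6 Conclusions

With a fixed step size, global subsequential convergence of `pdALX` follows from the inequality defining the proximal mapping, the multiplier update, and a dichotomy on the parameters. With vanishing step sizes, the original assumptions guarantee limiting stationarity but not criticality. We have not addressed when an inner solver can meet the fixed-step test for nonconvex terms as the penalty parameter tends to zero.
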